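# SLATE: Allocating Guaranteed Display Advertising in a Cube-Root Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHALE algorithm builds a compact allocation plan for guaranteed display advertising by streaming repeatedly over the arcs of a bipartite graph. It is known to bring every contract within a fraction $\varepsilon$ of its demand, or to its maximum price, in $nP/\varepsilon$ iterations. Here $n$ is the number of contracts and $P$ is the largest ratio of penalty to priority. We give a deterministic algorithm that reaches the same guarantee in
$$\tilde O\big(\min\{\,n,\ \lceil P/\varepsilon\rceil^{1/3}\}\big)$$
read-only passes, with memory nearly linear in the number of nodes. The cube root also improves on the square root given by accelerated gradient methods. We show that SHALE really needs $\Omega(nP/\varepsilon)$ iterations in the worst case, and that no method which only exchanges messages along arcs can match the new rate.

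## 1 Introduction

A publisher that sells guaranteed contracts must plan how to divide its forecast impressions among them. The graph recording which impression suits which contract is usually too large to hold in memory. A natural measure of a planning algorithm is therefore the number of times it reads the arcs.

Bharadwaj et al. [6] designed SHALE for this setting. Their main theorem says that its first stage converges to the optimum, and produces an *$\varepsilon$-approximate delivery* within $nP/\varepsilon$ iterations. With thousands of contracts and a tolerance of one percent, this bound is very large. We prove that it is nevertheless tight, so a better theorem needs a different iteration.

We propose such an iteration, called SLATE. It has the following properties, where $\tilde O$ hides logarithms of the size of the graph, the range of its numbers and $1/\varepsilon$.

- It needs $\tilde O(\lceil P/\varepsilon\rceil^{1/3})$ passes. The factor $n$ is gone, and the other factor is replaced by its cube root.
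- It never needs more than $\tilde O(n)$ passes, so it also reaches very high accuracy.
- Its guarantee holds for each contract separately, whatever the demands, the priorities and the contention for impressions.
- Its memory does not grow with the number of arcs, and its output is one number per contract.

The main idea is to use a smoothed objective at two different strengths. The fully smoothed function sets the geometry of each step. Only a $1/\kappa$ share of the smoothing enters the function being minimized. We show that the cost of this mismatch is *added* to the cost of taking short steps, rather than multiplied by it.

### 1.1 Related Work

Compact plans based on demand duals are due to Vee et al. [21]. Later systems, such as that of Fang et al. [11], extend SHALE to richer models. We know of no later paper that improves its worst-case bound. SHALE resembles the coordinate ascent method for quadratically regularized transport [15]. González-Sanz et al. [12] prove that this method converges linearly, at a rate that depends on the instance.

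General techniques give stronger points of comparison. Regularizing the dual and accelerating, as in Nesterov [18], takes $\tilde O(\sqrt{P/\varepsilon})$ passes (Section 3.2). Jambulapati et al. [13] obtain a similar square-root rate for entropic problems, and Assadi et al. [3] approximate matchings in $\tilde O(1/\varepsilon)$ passes. Variance reduction [1] can save a polynomial factor in passes by storing polynomially more arcs. Almost-linear-time flow algorithms [9] store the whole graph. For flows with linear costs on $N$ nodes, van den Brand et al. [7] use $\tilde O(\sqrt N)$ passes and $\tilde O(N^{1.5})$ memory.

Several of our ingredients are borrowed. Steps confined to an $\ell_\infty$ box, on which a Laplacian Hessian is stable, come from the matrix scaling algorithms of Cohen et al. [10] and Allen-Zhu et al. [2]. These are the closest methods to ours, and our $\tilde O(n)$ bound is essentially an adaptation of them. Gradient steps measured by a Bregman divergence are analyzed in [5, 16]. Lowering the smoothing in phases is standard; see [20]. Our search for a rate below the square root was guided by the Euclidean ball acceleration of Carmon et al. [8] and by the $\ell_\infty$ control of steps in Kathuria et al. [14]. What is new is the diluted smoothing, together with Lemmas 1 and 3, which turn it into a cube root.

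## 2 Problem Statement

### 2.1 Optimal Allocation

We use the model of [6]. A bipartite graph without isolated nodes joins impressions $i$ to contracts $j$, and $\Gamma(\cdot)$ denotes a neighborhood. There are $n$ contracts and $N$ nodes in all. Impression $i$ has weight $s_i>0$. Contract $j$ has demand $d_j>0$, priority $V_j>0$ and penalty $p_j\ge0$. Put
$$\theta_j=\frac{d_j}{\sum_{i\in\Gamma(j)}s_i},\qquad w_j=\frac{\theta_j}{V_j},\qquad P=\max_j\frac{p_j}{V_j}.$$
With $\sum_{ij}$ ranging over arcs, the allocation problem is
$$
\begin{aligned}
\text{Minimize}\quad&\frac12\sum_{ij}\frac{s_i}{w_j}(x_{ij}-\theta_j)^2+\sum_jp_ju_j\\
\text{s.t.}\quad&\sum_{i\in\Gamma(j)}s_ix_{ij}+u_j\ge d_j\ \ \forall j,\qquad\sum_{j\in\Gamma(i)}x_{ij}\le1\ \ \forall i,\qquad x,u\ge0.
\end{aligned}
$$

Choose $W\ge2$ so that all $s_i,d_j,V_j$ lie in $[1/W,W]$ and all $p_j\le W$. For $0<\varepsilon<1$, let
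$$L=\ln(NW/\varepsilon).$$
A *pass* reads the arcs once, grouped by impression. As in [6], we treat real arithmetic as exact. We write $z_+=\max\{z,0\}$.

### 2.2 Compact Serving

A *plan* is a vector $\alpha$ with $0\le\alpha_j\le p_j$. It determines supply prices, an allocation and deliveries:
$$\beta_i(\alpha)=\min\Big\{\beta\ge0:\sum_{j\in\Gamma(i)}w_j(V_j+\alpha_j-\beta)_+\le1\Big\},$$
$$x_{ij}(\alpha)=w_j\big(V_j+\alpha_j-\beta_i(\alpha)\big)_+,\qquad d_j(\alpha)=\sum_{i\in\Gamma(j)}s_ix_{ij}(\alpha).$$

In the terminology of [6], $\alpha$ produces an *$\varepsilon$-approximate delivery* if each $j$ has $\alpha_j=p_j$ or $d_j(\alpha)\ge(1-\varepsilon)d_j$. Taken alone, this condition is met by the trivial plan $\alpha=p$. The iterates of SHALE also satisfy $d_j(\alpha)\le d_j$ for all $j$, and we require this too. A plan with both properties is called *$\varepsilon$-accurate*.

Accurate plans are nearly optimal in the usual senses.

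**Proposition 1.** *Let $\alpha$ be $\varepsilon$-accurate and let $x^\ast$ be the optimal allocation. Then the cost of $x(\alpha)$ exceeds the optimum by at most $\varepsilon\sum_jp_jd_j$. The same bound holds for $\frac12\sum_{ij}\frac{s_i}{w_j}(x_{ij}(\alpha)-x^\ast_{ij})^2$.*

All proofs are in the Appendix.

## 3 Algorithms

### 3.1 Coordinate updates (SHALE)

Stage One of SHALE starts from $\alpha=0$. An iteration computes $\beta=\beta(\alpha)$, solves
$$\sum_{i\in\Gamma(j)}s_iw_j(V_j+\alpha_j-\beta_i)_+=d_j$$
for each new $\alpha_j$, and caps the result at $p_j$.

### 3.2 Accelerated gradient solution

Let
$$K=\max\{8,\,4P/\varepsilon\},\qquad c_{ij}=s_iw_j,\qquad m_j=\sum_{i\in\Gamma(j)}c_{ij}=\frac{d_j}{V_j}.$$
We work with pairs $v=(\alpha,\beta)$ in $\Omega=\{0\le\alpha\le p,\ \beta\ge0\}$, and write $z_{ij}=V_j+\alpha_j-\beta_i$. The regularized dual objective is
$$F_0(v)=\frac12\sum_{ij}c_{ij}(z_{ij})_+^2+r(v),$$
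where
$$r(v)=\sum_is_i\beta_i-\Big(1-\frac\varepsilon2\Big)\sum_jd_j\alpha_j+\frac1{2K}\sum_jm_j\alpha_j^2.$$
For fixed $\alpha$, its unique minimizer in $\beta$ is $\beta(\alpha)$. Let $v^0=(\alpha^0,\beta(\alpha^0))$ minimize $F_0$ on $\Omega$. Any sufficiently close approximation to $\alpha^0$ can be rounded to an $\varepsilon$-accurate plan (Lemma 5).

In the squared norm $\sum_jm_j\alpha_j^2$, the function $\min_\beta F_0$ has condition number at most $K+1$. Accelerated gradient descent therefore approximates $\alpha^0$ in $O(\sqrt K\,L)$ passes. This is the rate we set out to beat.

### 3.3 SLATE

Set
$$\kappa=\min\{K^{1/3},\,2n\}\ge2,\qquad\Lambda=8\ln(NWK),\qquad\varrho=\frac{\varepsilon}{24W}.$$
For a width $t>0$, we smooth $\frac12z_+^2$ to
$$\phi_t(z)=\begin{cases}t^2e^{z/t}&z\le0,\\ \frac12z^2+tz+t^2&z\ge0,\end{cases}\qquad\text{so that}\quad\phi_t''(z)=\min\{1,e^{z/t}\}.$$
The fully smoothed objective and the diluted objective are
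$$H_t(v)=\sum_{ij}c_{ij}\phi_t(z_{ij})+r(v),\qquad F_t=\Big(1-\frac1\kappa\Big)F_0+\frac1\kappa H_t.$$
Let $D_t(y,v)=H_t(y)-H_t(v)-\langle\nabla H_t(v),y-v\rangle$ be the Bregman divergence of $H_t$. For the final rounding we use
$$G_j(\alpha)=\frac{d_j(\alpha)}{d_j}-1+\frac\varepsilon2+\frac{\alpha_j}{KV_j}.$$

In the pseudo-code, $C$ is a sufficiently large absolute constant.

- **Initialize.** Set $\bar\alpha=0$ and $t=W$.
- **Scale.** While $4\kappa\Lambda t>\varrho$, run the following phase.
  1. Set $v=(\bar\alpha,\beta(\bar\alpha))$. Fix the box $\mathcal B=\{y\in\Omega:\|y-v\|_\infty\le6\kappa\Lambda t\}$.
  2. Repeat $\lceil C\kappa\Lambda L\rceil$ times: replace $v$ by a near-minimizer of
  $$q(y)=\langle\nabla F_t(v),y-v\rangle+D_t(y,v)$$
  over $\mathcal Q=\{y\in\mathcal B:\|y-v\|_\infty\le t\}$.
  3. Let $\bar\alpha$ be the $\alpha$ part of $v$, and halve $t$.
- **Round.** If $G_j(\bar\alpha)<0$, set $\alpha_j=\min\{p_j,\bar\alpha_j+\varrho\}$. Otherwise set $\alpha_j=\max\{0,\bar\alpha_j-\varrho\}$.
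- **Output** $\alpha$.

On $\mathcal Q$, the Hessian of $q$ is a graph Laplacian plus a diagonal matrix, and it varies by only a constant factor. One pass therefore yields a sparse preconditioner that fits in memory, and $O(L)$ further passes solve the subproblem. Lemma 4 gives this routine, and the proof of Theorem 1 specifies its accuracy.

Our main result is the following.

**Theorem 1.** *For every instance and every $0<\varepsilon<1$, SLATE outputs an $\varepsilon$-accurate plan after*
$$O\big(\min\{\,n,\ \lceil P/\varepsilon\rceil^{1/3}\}\cdot L^4\big)$$
*passes. It is deterministic, stores $O(N\log^3N)$ numbers, and runs in time polynomial in $N$ and $L$.*

By Proposition 1, the allocation tends to the optimum as $\varepsilon\to0$.

The exponent arises as follows, ignoring logarithms. Smoothing at width $t$ lets us take steps of length $t$. At full strength it could displace the minimizer by $t\sqrt K$. At strength $1/\kappa$ the displacement is only $t\sqrt{K/\kappa}$, in every coordinate. The price is that $F_t$ has condition number $\kappa$ relative to $H_t$. Because the two costs add, a phase takes about
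$$\sqrt{K/\kappa}+\kappa$$
steps, and $\kappa=K^{1/3}$ balances the terms.

Two costs should be noted. The in-memory work between passes is polynomial, whereas an iteration of SHALE takes linear time. Also, the bound of [6] has no factor $L^4$. If $W$ is enormous, alternating the two algorithms gives the better bound up to a constant.

#### 3.3.1 Online Serving with SLATE

Nothing changes at the ad server. When impression $i$ arrives, the server computes $\beta_i(\alpha)$ from the eligible contracts and shows contract $j$ with probability $x_{ij}(\alpha)$. Stage Two of SHALE may also be run on $\alpha$, if desired.

## 4 Hard Instances

We now compare SLATE with the earlier approaches in the worst case.

### 4.1 SHALE

The bound of [6] is tight up to a constant, even when $L$ is logarithmic.

**Theorem 2.** *Let $n\ge3$, $0<\varepsilon\le1/3$ and $P\ge3\varepsilon$. There is an instance with $n$ contracts, all with $p_j/V_j=P$, on which Stage One of SHALE needs at least*
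$$\lfloor n/3\rfloor\cdot\lfloor P/(3\varepsilon)\rfloor$$
*iterations to produce an $\varepsilon$-approximate delivery. It has $N=O(n)$, and $W$ is polynomial in $n$, $1+P$ and $1/\varepsilon$.*

In this instance, high-priority contracts act as timers that make low-priority contracts fall short one after another.

### 4.2 Local algorithms

Call an algorithm *local* if each node starts with its own data and common parameter bounds, and each iteration sends messages from contracts to adjacent impressions and back. Messages may have any length. SHALE and the method of Section 3.2 are local. The next result uses the familiar path construction from distributed optimization [19].

**Proposition 2.** *Let $8\varepsilon\le P\le1/(8\varepsilon)$ and $\ell=\lfloor\sqrt{P/(8\varepsilon)}\rfloor$. There are two instances with $\ell+1$ contracts, $V_j=1$, $p_j=P$, and all $s_i,d_j\in[1/4,2]$, such that any local algorithm running fewer than $\ell$ iterations fails to output an $\varepsilon$-accurate plan on one of them with probability at least $1/2$.*

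For fixed $P$, the worst-case rates are thus $n/\varepsilon$ for SHALE, about $\varepsilon^{-1/2}$ for the best local algorithm, and $\tilde O(\varepsilon^{-1/3})$ for SLATE.

## 5 Conclusion

We replaced the product $n\cdot P/\varepsilon$ in the guarantee of SHALE by the smaller of $n$ and $\lceil P/\varepsilon\rceil^{1/3}$, up to logarithms. The form of the plan is unchanged and the memory remains nearly linear in the number of nodes. Neither a finer analysis of SHALE nor any local acceleration of it can give this rate.

We do not know whether the exponent $1/3$ is optimal for this amount of memory. We have not tuned the constants or tested SLATE on advertising data.

## Appendix

### A.1 Preliminaries

The function $\beta_i(\alpha)$ is nondecreasing in $\alpha$. Adding $a\ge0$ to every $\alpha_j$ raises it by at most $a$. Hence
$$|\beta_i(\alpha)-\beta_i(\alpha')|\le\|\alpha-\alpha'\|_\infty,\qquad|d_j(\alpha)-d_j(\alpha')|\le2m_j\|\alpha-\alpha'\|_\infty.\tag{1}$$
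Writing $\bar m=\sum_jm_j$, the definition of $W$ gives
$$\bar m/m_j\le NW^4,\qquad 1/(NW^3)\le w_j\le W^3.\tag{2}$$

Call a positive number *moderate* if it and its inverse are at most $(NW/\varepsilon)^{O(1)}$. Since $P\le W^2$, the numbers $K$, $\kappa$ and all widths $t$ used by SLATE are moderate. In particular $\Lambda=O(L)$, and there are $O(L)$ phases.

**Proof of Proposition 1.** Let $R(x)$ be the quadratic part of the cost, and let $u_j=d_j-d_j(\alpha)\ge0$. By the KKT conditions, with multipliers $s_i\beta_i(\alpha)$, the allocation $x(\alpha)$ minimizes
$$R(x)+\sum_j\alpha_j\Big(d_j-\sum_is_ix_{ij}\Big)$$
under the supply and non-negativity constraints. At $x^\ast$ this expression is at most $\mathrm{OPT}$, because $0\le\alpha\le p$. Let $X$ be the squared distance in the proposition. Strong convexity and the feasibility of $(x(\alpha),u)$ give
$$R(x(\alpha))+\sum_j\alpha_ju_j+X\ \le\ \mathrm{OPT}\ \le\ R(x(\alpha))+\sum_jp_ju_j.$$
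Both claims follow from $(p_j-\alpha_j)u_j\le\varepsilon p_jd_j$. ∎

### A.2 How far smoothing moves the minimizer

Fix $0<t\le W$. The function $F_t$ is coercive on $\Omega$, so it has a minimizer $v^t=(\alpha^t,\beta^t)$. Each arc term of $F_t$ has derivative $c_{ij}\chi(z_{ij})$, where
$$\chi(z)=z_++\frac t\kappa\min\{1,e^{z/t}\}.$$
The slope of $\chi$ lies in $[0,1]$. So for $\xi\ge0$, the function $z\mapsto\chi(z)-(z+\xi)_+$ is largest at $z=-\xi$. Thus
$$z_+\le\chi(z)\le(z+\xi)_++\frac t\kappa e^{-\xi/t}\qquad\text{for all }z\text{ and all }\xi\ge0.\tag{3}$$

**Lemma 1.** $\|\alpha^t-\alpha^0\|_\infty\le\kappa\Lambda t$.

**Proof.** Let $h=v^t-v^0$ and $\delta_{ij}=\chi(z^t_{ij})-(z^0_{ij})_+$. Since $\Omega$ is a product of intervals, optimality gives
$$h_a\big(\partial_aF_t(v^t)-\partial_aF_0(v^0)\big)\le0$$
at every node $a$. The bracket equals $\sum_ic_{ij}\delta_{ij}+m_jh_j/K$ at contract $j$, and $-\sum_jc_{ij}\delta_{ij}$ at impression $i$.

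Let $f$ be nondecreasing with $f(0)=0$. We may replace the leading factor $h_a$ by $f(h_a)$. Summing over nodes,
$$\frac1K\sum_jm_jh_jf(h_j)\le\sum_{ij}c_{ij}\delta_{ij}\big(f(h_i)-f(h_j)\big).$$
Put $\xi_{ij}=h_i-h_j=z^0_{ij}-z^t_{ij}$. If $\xi_{ij}\le0$, then $\delta_{ij}\ge0$ and the arc contributes at most zero. Applying (3) to the other arcs,
$$\frac1K\sum_jm_jh_jf(h_j)\le\frac t\kappa\sum_{ij:\ \xi_{ij}>0}c_{ij}e^{-\xi_{ij}/t}\big(f(h_j+\xi_{ij})-f(h_j)\big).\tag{4}$$

*Case $\kappa=K^{1/3}$.* Take $f(h)=\sinh(\gamma h)$ with $\gamma=1/(\kappa t)\le1/(2t)$. For $\xi>0$,
$$e^{-\xi/t}\big(f(h+\xi)-f(h)\big)\le\gamma\xi\,e^{\gamma\xi-\xi/t}\cosh(\gamma h)\le\gamma t\cosh(\gamma h),$$
using $\xi e^{-\xi/(2t)}\le t$. So the right side of (4) is at most $(t/\kappa^2)\sum_jm_j\cosh(\gamma h_j)$. The left side equals $(t/\kappa^2)\sum_jm_j\,\gamma h_j\sinh(\gamma h_j)$. Hence
$$\sum_jm_j\psi(\gamma h_j)\le0,\qquad\text{where }\psi(x)=x\sinh x-\cosh x.$$
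Now $\psi\ge-1$ everywhere, and $\psi(x)\ge e^{|x|}/2$ for $|x|\ge3$. If $\gamma|h_j|>\Lambda$ for some $j$, we would have $e^\Lambda/2\le\bar m/m_j$. This contradicts (2).

*Case $\kappa=2n$.* Suppose $h_k=\max_jh_j>2n\Lambda t$. The values $h_j$ of the contracts cut $(0,h_k)$ into at most $n$ intervals. One of them has length more than $2\Lambda t$. Let $x$ be its midpoint, and let $f$ be the indicator of $(x,\infty)$.

An arc contributes to the right side of (4) only if $h_j\le x<h_i$, and then $\xi_{ij}>\Lambda t$. So (4) gives $m_kt/K\le\bar m\,te^{-\Lambda}$, which contradicts (2).

If $\min_jh_j<-2n\Lambda t$, choose $x<0$ in the same way, and let $f$ be minus the indicator of $(-\infty,x)$. Contributing arcs have $h_j<x\le h_i$, and the same contradiction follows. ∎

**Lemma 2.** *For every impression, $0\le\beta^t_i-\beta_i(\alpha^t)\le\Lambda t$.*

**Proof.** Optimality gives $\sum_jw_j\chi(z^t_{ij})\le1$, with equality if $\beta_i^t>0$. Since $\chi(z)\ge z_+$, the lower bound follows.

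Suppose $\xi=\beta_i^t-\beta_i(\alpha^t)>\Lambda t$, and put $z_j=V_j+\alpha_j^t-\beta_i(\alpha^t)$ for $j\in\Gamma(i)$. Then
$$\sum_jw_j(z_j)_+\le1=\sum_jw_j\chi(z_j-\xi).$$
If all $z_j\le\xi/2$, the last sum is at most $NW^3te^{-\Lambda/2}<1$, a contradiction.

Otherwise some $z_k>\xi/2$. Since $\xi>4t$, we have $\chi(z_k-\xi)\le z_k-\xi/2+t\le z_k-t$. For the other $j$, (3) gives $\chi(z_j-\xi)\le(z_j)_++te^{-\Lambda}$. The sum is then at most $1-w_kt+NW^3te^{-\Lambda}$. By (2) this is less than $1$, again a contradiction. ∎

### A.3 One step

Write $F=F_t$, $H=H_t$ and $D=D_t$. Given $v\in\mathcal B$, call $v^+\in\mathcal Q$ a *$\zeta$-step* if
$$\langle\nabla q(v^+),\,y-v^+\rangle\ge-\zeta\qquad\text{for all }y\in\mathcal Q.$$
This is the meaning of "near-minimizer" in the pseudo-code. Define
$$\tau=\frac1{12\kappa\Lambda},\qquad\Psi(v)=F(v)-F(v^t)+\tau D(v^t,v).$$

**Lemma 3.** *If $v^t\in\mathcal B$ and $v^+$ is a $\zeta$-step from $v\in\mathcal B$, then $\Psi(v^+)\le(1-\tau)\Psi(v)+\zeta$.*

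**Proof.** The function $\phi_t(z)-\frac12z_+^2$ has the nondecreasing derivative $t\min\{1,e^{z/t}\}$. So $H-F=(1-1/\kappa)(H-F_0)$ is convex. So is $F-H/\kappa=(1-1/\kappa)F_0$. These two facts give, for every $y$,
$$F(y)-F(v)\ \le\ q(y)\ \le\ F(y)-F(v)+\Big(1-\frac1\kappa\Big)D(y,v).\tag{5}$$

The $\ell_\infty$ diameter of $\mathcal B$ is at most $t/\tau$, so $(1-\tau)v+\tau v^t\in\mathcal Q$. Testing the step against this point,
$$-\zeta\le(1-\tau)\langle\nabla q(v^+),v-v^+\rangle+\tau\langle\nabla q(v^+),v^t-v^+\rangle.$$
Since $q-H$ is affine, $\langle\nabla q(v^+),y-v^+\rangle=q(y)-q(v^+)-D(y,v^+)$ for every $y$. Using $q(v)=0$ and $D\ge0$, we obtain
$$q(v^+)+\tau D(v^t,v^+)\le\tau q(v^t)+\zeta.$$
Apply the left half of (5) at $v^+$ and the right half at $v^t$. The result is
$$\Psi(v^+)\le(1-\tau)\big(F(v)-F(v^t)\big)+\Big(1-\frac1\kappa\Big)\tau D(v^t,v)+\zeta.$$
The two rates act on separate terms, and $\tau\le1/\kappa$ finishes the proof. ∎

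To compute a step we use the following theorem of Batson, Spielman and Srivastava [4]. Given $0<\eta\le1$ and a weighted graph on $N$ nodes with Laplacian $\mathcal L$, one can find in deterministic polynomial time a reweighted subgraph with $O(N/\eta^2)$ edges whose Laplacian satisfies $\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\eta)\mathcal L$.

The standard merge-and-reduce scheme [17] applies this to a stream. Take $\eta=1/(4\log_2N)$ and cut the stream into blocks of $\Theta(N/\eta^2)$ arcs. Merge the blocks along a binary tree, sparsifying after each merge. The tree has depth at most $2\log_2N$, and $O(1)$ graphs per level are stored. So one pass and $O(N\log^3N)$ memory give $\mathcal L\preceq\tilde{\mathcal L}\preceq2\mathcal L$.

**Lemma 4.** *For moderate $\zeta$, a $\zeta$-step can be computed deterministically with $O(L)$ passes, $O(N\log^3N)$ memory and polynomial time.*

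**Proof.** Let $\rho=\zeta/(4Nt^2)$, and let $y^\ast$ minimize $\hat q(y)=q(y)+\frac\rho2\|y-v\|_2^2$ on $\mathcal Q$. For all $y\in\mathcal Q$,
$$\langle\nabla q(y^\ast),y-y^\ast\rangle\ge-\rho\langle y^\ast-v,\,y-y^\ast\rangle\ge-2\rho Nt^2=-\zeta/2.$$
The diameter of $\mathcal Q$, and the norm and Lipschitz constant of $\nabla q$ on $\mathcal Q$, all have moderate upper bounds. So every point of $\mathcal Q$ within a certain moderate distance of $y^\ast$ is a $\zeta$-step.

We have $\nabla^2\hat q(y)=\mathcal L(y)+J$. Here $J\succeq\rho I$ is a constant diagonal matrix, and $\mathcal L(y)$ is the Laplacian with arc weights $c_{ij}\min\{1,e^{z_{ij}/t}\}$. On $\mathcal Q$, each $z_{ij}$ is within $2t$ of its value at $v$. Therefore
$$e^{-2}\mathcal L(v)\preceq\mathcal L(y)\preceq e^2\mathcal L(v).$$
Sparsify $\mathcal L(v)$ in one pass, and put $A=e^2(\tilde{\mathcal L}+J)$. Since $2e^4<110$,
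$$A/110\preceq\nabla^2\hat q(y)\preceq A\qquad\text{on }\mathcal Q.$$

Starting at $v$, iterate
$$y\leftarrow\Pi\big(y-A^{-1}\nabla\hat q(y)\big),$$
where $\Pi$ projects onto $\mathcal Q$ in the norm defined by $A$. This map fixes $y^\ast$ and contracts that norm by the factor $1-1/110$. The eigenvalues of $A$ are moderate, so $O(L)$ iterations reach any prescribed moderate distance from $y^\ast$.

Each iteration uses one pass for the gradient. It then solves a convex quadratic program with the sparse matrix $A$ over a box, in memory. Because the map is a contraction, it suffices to solve this program to a moderate distance. Coordinate descent need not be polynomial in $L$ here, so we use the ellipsoid-free route of a standard short-step barrier method. It takes $\mathrm{poly}(N,L)$ Newton steps. Each step is a linear system with matrix a multiple of $A$ plus a diagonal, which conjugate gradients solves exactly in at most $N$ iterations with $O(N)$ extra memory. ∎

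### A.4 Rounding, and the proof of Theorem 1

**Lemma 5.** *If $\bar\alpha$ is a plan with $\|\bar\alpha-\alpha^0\|_\infty\le\varrho$, then the rounded plan $\alpha$ is $\varepsilon$-accurate.*

**Proof.** By (1), $G_j$ is $3W$-Lipschitz in $\ell_\infty$. Both $\bar\alpha$ and $\alpha$ are within $2\varrho$ of $\alpha^0$. So $G_j(\bar\alpha)$ and $G_j(\alpha)$ are within $\varepsilon/4$ of
$$G_j(\alpha^0)=\partial_jF_0(v^0)/d_j.$$

We first control $G_j(\alpha)$ through the sign of $G_j(\bar\alpha)$. Note that $|G_j(\alpha)-G_j(\bar\alpha)|\le\varepsilon/8$. Suppose $G_j(\alpha)<-\varepsilon/4$. Then $G_j(\alpha^0)<0$, so optimality forces $\alpha^0_j=p_j$. Also $G_j(\bar\alpha)<0$, so coordinate $j$ was rounded up, and $\alpha_j=p_j$. Symmetrically, $G_j(\alpha)>\varepsilon/4$ implies $\alpha_j=0$.

It follows that if $\alpha_j<p_j$, then
$$d_j(\alpha)/d_j\ge1-\varepsilon/2-\varepsilon/4-P/K\ge1-\varepsilon.$$
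If $\alpha_j>0$, then $d_j(\alpha)/d_j\le1-\varepsilon/4$. If $\alpha_j=0$, then $x_{ij}(\alpha)\le\theta_j$ for all $i$, so again $d_j(\alpha)\le d_j$. ∎

**Proof of Theorem 1.** We show that
$$\|\bar\alpha-\alpha^0\|_\infty\le4\kappa\Lambda t\tag{6}$$
whenever the loop condition is tested. This holds initially, since $p_j\le W=t$.

Assume (6) at the start of a phase. Lemma 1 gives $\|\alpha^t-\bar\alpha\|_\infty\le5\kappa\Lambda t$. Lemma 2 and (1) then give $\|\beta^t-\beta(\bar\alpha)\|_\infty\le6\kappa\Lambda t$. Hence $v^t\in\mathcal B$.

Let $\mu=t^2\min_jm_j/(2K)$, and use $\zeta$-steps with $\zeta=\tau\mu/2$. Both numbers are moderate. The initial value $\Psi_0$ of $\Psi$ has a moderate upper bound, because the coordinates of points of $\mathcal B$ and all coefficients do, and $\phi_t''\le1$. By Lemma 3, after $T$ steps
$$\Psi\le e^{-\tau T}\Psi_0+\mu/2.$$
This is at most $\mu$ for $T=\lceil C\kappa\Lambda L\rceil$.

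The quadratic term of $r$ and the optimality of $v^t$ give
$$\Psi(v)\ge F(v)-F(v^t)\ge\frac1{2K}\sum_jm_j(\alpha_j-\alpha_j^t)^2.$$
So the new $\bar\alpha$ is within $t$ of $\alpha^t$. By Lemma 1 it is within $2\kappa\Lambda t$ of $\alpha^0$, which is (6) for $t/2$.

When the loop ends, (6) and Lemma 5 show that the output is $\varepsilon$-accurate. There are $O(L)$ phases, each with $O(\kappa L^2)$ steps, and each step takes $O(L)$ passes by Lemma 4. Computing the $\theta_j$, starting a phase and rounding take one pass each. The total is $O(\kappa L^4)$, and $\kappa=O(\min\{n,\lceil P/\varepsilon\rceil^{1/3}\})$. Besides the sparsifier, only $O(1)$ numbers per node are stored. ∎

### A.5 The hard instances

**Proof of Theorem 2.** Set
$$\nu=3\varepsilon,\quad M=\lfloor P/\nu\rfloor,\quad T=\lfloor n/3\rfloor M,\quad U=n(1+P),\quad\sigma=\frac1{4T^2},\quad\Theta=\frac1{1-\nu/U}.$$
For each $k$ with $0\le k<\lfloor n/3\rfloor$ we build a separate component. It will violate the delivery condition after $r$ iterations whenever $kM\le r<(k+1)M$. These windows cover all $r<T$. The at most two remaining contracts get private impressions.

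Let $h=\nu(kM-1)\ge-1$ and $\theta=U/(U+1+h)\in[1/2,1]$. The component has contracts $\mathsf A,\mathsf B,\mathsf C$. Their priorities are $U,U,1$, their penalties are $PV_j$, and their demands are chosen so that
$$\theta_{\mathsf A}=\theta,\qquad\theta_{\mathsf B}=\Theta-\theta,\qquad\theta_{\mathsf C}=\theta/U.$$
One impression, of weight $1-\sigma$, is eligible for $\mathsf A$ and $\mathsf B$. A second, of weight $\sigma$, is eligible for $\mathsf A$ and $\mathsf C$. Since $\Theta-\theta\ge\nu/U$, all these numbers and their inverses are polynomially bounded.

Let $a_r,b_r,c_r$ be the contract prices after $r$ iterations, and let $x_r,y_r$ be the resulting prices of the two impressions. Put $\lambda=\theta/\Theta$. As long as no $z_{ij}$ is negative and no cap is exceeded, the equations of SHALE read
$$x_r=\lambda a_r+(1-\lambda)b_r+\nu,\qquad y_r=\tfrac12(a_r+c_r-h)_+,$$
$$a_{r+1}=(1-\sigma)x_r+\sigma y_r,\qquad b_{r+1}=x_r,\qquad c_{r+1}=y_r.$$

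Consider these recurrences with $a_0=b_0=c_0=0$ and $x_{-1}=y_{-1}=0$. We have $x_0=\nu$ and $y_0\le\nu/2$. By induction, every increment of every sequence lies in $[0,\nu]$. Moreover,
$$x_{r+1}-x_r\ge(1-\sigma)(x_r-x_{r-1}),\qquad a_{r+1}-a_r\ge(1-\sigma)(x_r-x_{r-1}).$$
Hence, for $1\le r\le T$,
$$a_r-a_{r-1}\ge(1-\sigma T)\nu\ge3\nu/4,\qquad a_r\ge\nu r-\nu/4.$$

For $r<kM$ we have $a_r\le\nu r\le h$, so inductively $y_r=c_{r+1}=0$. Therefore $c_r\le\nu(r-kM)$ for $r\ge kM$.

We can now check that the recurrences describe SHALE for all $r<(k+1)M$. In this range $x_r,y_r\le\nu T\le\min\{U,PU\}$. Also $c_r<P$, and $1+c_r-y_r\ge1-\nu\ge0$. So no cap is exceeded and no $z_{ij}$ is negative, either before or after the contract prices rise.

For $kM\le r<(k+1)M$ we have $a_r-h\ge3\nu/4$. This gives $y_r-y_{r-1}\ge3\nu/8$ at $r=kM$. For larger $r$, the same bound follows from $y_r-y_{r-1}\ge(a_r-a_{r-1})/2$. The delivered fraction of $\mathsf C$ is thus
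$$1+c_r-y_r=1-(y_r-y_{r-1})\le1-\tfrac98\varepsilon,$$
while its price is below its cap. ∎

**Proof of Proposition 2.** Take contracts $0,\dots,\ell$ and unit-weight impressions $1,\dots,\ell$. Impression $i$ is eligible for contracts $i-1$ and $i$. Let $\theta_j=\theta=\frac12+\varepsilon$ for $j\ge1$. In the first instance $\theta_0=\theta$. In the second, $\theta_0=\frac12-2\ell\varepsilon\ge\frac14$. Let $\alpha$ be $\varepsilon$-accurate.

In the first instance, a contract of smallest price gets at most half of each adjacent impression. Its delivered fraction is at most $1/(1+2\varepsilon)<1-\varepsilon$, so its price is $P$. Hence $\alpha_\ell=P$.

In the second instance, impressions $2,\dots,\ell$ are fully allocated, because $2\theta>1$. The total demand is $\ell-\varepsilon$, so impression $1$ is not fully allocated. Thus $\beta_1=0$ and $\theta_0+\theta(1+\alpha_1)<1$, which gives $\alpha_1<4\ell\varepsilon$.

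For $i\ge2$, contracts $i,\dots,\ell$ together receive $x_{ii}+\ell-i$, and this is at most their total demand $(2(\ell-i)+1)\theta$. So $x_{ii}\le\frac12+2\ell\varepsilon<1$. In particular $x_{i,i-1}>0$, and
$$\theta(\alpha_i-\alpha_{i-1})\le x_{ii}-x_{i,i-1}\le4\ell\varepsilon.$$
Summing gives $\alpha_\ell<8\ell^2\varepsilon\le P$.

The two instances differ only at contract $0$, which is $2\ell$ arcs away from contract $\ell$. After fewer than $\ell$ iterations, the output $\alpha_\ell$ has the same distribution in both. It is therefore wrong with probability at least $1/2$ in one of them. ∎
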